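# Tight approximation thresholds for small matchable subsets and greyscale doubleline addressing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matchable Subset Problem asks for the fewest edges of a graph such that each of several given node sets has a perfect matching among them. It arises in the control of OLED displays, and Karrenbauer showed that approximating it within $261/260$ is NP-hard. We determine its approximability on loopless graphs with sets of at most $2t$ nodes, for every fixed $t\ge2$. Let $\kappa_t=t^2$ for odd $t$ and $\kappa_t=t^2-1$ for even $t$. We give a $\kappa_t$-approximation by LP-rounding. Using the recent Unique Games Theorem, we prove that the ratio $\kappa_t-\varepsilon$ is NP-hard, even on complete graphs. Without that theorem we obtain hardness $(1-o(1))t^2$, which excludes every constant ratio for unrestricted sets. For the display problem with integer timings, we prove that the ratio $2-\varepsilon$ is NP-hard, with a number of grey levels depending on $\varepsilon$. This matches the guarantee of driving the rows one at a time. Finally, we show that the black/white problem is NP-complete already for bandwidth two, which answers a question of Karrenbauer.

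## 1 Introduction

A passive matrix OLED display has one switch per row and one per column. An image is shown as a rapid sequence of subframes, traditionally one row at a time. A shorter sequence permits a lower current and so extends the life of the diodes. In *Distributed Doubleline Addressing* (DDA), a subframe may light the same pattern in any two rows. For instance, the following image needs two subframes instead of three.

$$\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix}=\begin{pmatrix}1&0\\1&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&1\\0&1\end{pmatrix}$$

Regard the rows as nodes and the subframes as edges, with a self-loop for a single row. In a black/white image, the lit pixels of each column must then be perfectly matched by the chosen edges. This is the *Matchable Subset Problem*. We ask how well it, and the display problem behind it, can be approximated.

### Previous Work

Karrenbauer [1] introduced the Matchable Subset Problem. He proved it NP-complete and NP-hard to approximate within $261/260$. His reduction uses sets of four nodes, and it applies to bipartite graphs and to complete graphs with or without self-loops. He also observed that row-by-row addressing is a $2$-approximation for DDA. We know of no later improvement of these bounds. The black/white problem is polynomial if only consecutive rows may be combined [2], and [1] leaves larger bandwidths open. On complete loopless graphs, the problem is a case of Minimum $\mathcal F$-Overlay, whose exact and parameterized complexity is studied in [3].

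Our rounding is related to the bounds of Krivelevich [4] and Yuster [5] for hitting all cliques of a given size by edges. Yuster's bound for $k$-cliques is $\lfloor k^2/4\rfloor$ times the fractional optimum. Our lower bounds for matchable subsets start from vertex cover in $a$-uniform hypergraphs. That problem is NP-hard to approximate within $a-1-\varepsilon$ [6, 7], and within $a-\varepsilon$ under the Unique Games Conjecture [8, 9]. A proof of the conjecture appeared in the 2026 preprint [10]. We call its result the *Unique Games Theorem* (UGT) and mark every statement that depends on it.

### Contributions of this paper

Our main result replaces the constant $261/260$ by the exact threshold for each set size. For $t\ge2$, put

$$\kappa_t=\begin{cases}t^2&t\text{ odd},\\ t^2-1&t\text{ even},\end{cases}\qquad\qquad \beta_t=\left\lfloor\frac{(t+1)^2}{4}\right\rfloor .$$

| Instances | Achievable ratio | NP-hard ratio, for every $\varepsilon>0$ |
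|---|---|---|
| Loopless graphs, sets of size $\le 2t$ | $\kappa_t$ | $\kappa_t-\varepsilon$ (with UGT) |
| The same | $\kappa_t$ | $\max\{2,\kappa_t-2t+1\}-\varepsilon$ (without UGT) |
| Bipartite graphs, sets of size $\le 2t$ | $\beta_t$ | $\beta_t-\varepsilon$ (with UGT) |
| Integer DDA, number of grey levels depending on $\varepsilon$ | $2$ [1] | $2-\varepsilon$ (without UGT) |

For sets of four nodes, as in [1], the threshold given by UGT is thus $3$ on complete loopless graphs and $2$ on bipartite graphs.

The number $\kappa_t$ is the largest size of a cut that splits $2t$ nodes into two odd parts. Our algorithm places the nodes on a circle, and Tutte's theorem shows that no obstacle to a perfect matching costs more than such a cut. Our reduction uses the cut to multiply the gaps of two hypergraph vertex cover instances. The bound for DDA comes from a separate reduction. In the last section, we settle the bandwidth question by proving NP-completeness for every fixed bandwidth $b\ge2$.

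## 2 Integer and Linear Programming Formulations

An image is a matrix $R=(r_{ij})\in\{0,\dots,\varrho\}^{n\times m}$. Following [1], let $u(i,k)=u(k,i)$ be the time during which rows $i$ and $k$ are driven together, where $i=k$ stands for a single row. Let $f_j(i,k)=f_j(k,i)$ be the part of that time during which column $j$ is lit. *Integer DDA* is the program

$$\min\sum_{i\le k}u(i,k)\quad\text{s.t.}\quad \sum_{k=1}^n f_j(i,k)=r_{ij},\qquad 0\le f_j\le u,\qquad u,f_j\text{ integral}.\tag{1}$$

We call $u$ a *timing* and the objective value its *length*. Row-by-row addressing has length $\sum_i\max_j r_{ij}$. Every timing has at least half this length, because a subframe serves at most two rows.

**Definition 1 (Matchable Subset Problem [1]).** *The input is a graph $G=(V,E)$ and sets $V_1,\dots,V_m\subseteq V$. A set $F\subseteq E$ is feasible if, for every $j$, the subgraph of $(V,F)$ induced by $V_j$ has a perfect matching. A self-loop may match its own node. The goal is a feasible set of minimum size.*

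We assume that $E$ itself is feasible. For $\varrho=1$, program (1) is this problem on the complete graph with all self-loops.

For loopless $G$, let $P_j$ be the convex hull of the perfect matchings of $G[V_j]$. We use the relaxation

$$\min u(E)\quad\text{s.t.}\quad f_j\in P_j,\quad f_j\le u\quad(j=1,\dots,m),\qquad u\ge0,\tag{2}$$

where $u(B)=\sum_{e\in B}u(e)$. If all sets have at most $2t$ nodes and $t$ is fixed, each $P_j$ has a bounded number of vertices. Hence (2) can be solved in polynomial time. We need only one property of its solutions:

$$\text{if $B$ meets every perfect matching of $G[V_j]$, then } u(B)\ge1.\tag{3}$$

## 3 Combinatorial Rounding

**Theorem 1.** *Fix $t\ge2$. On loopless graphs with sets of at most $2t$ nodes, the Matchable Subset Problem has a deterministic polynomial-time $\kappa_t$-approximation. On bipartite graphs the ratio improves to $\beta_t$.*

Let $u$ be an optimal solution of (2), and write $\kappa=\kappa_t$. Place the nodes on a circle of circumference $2$. For an edge $e$, let $\operatorname{dist}(e)\in[0,1]$ be the distance between its ends along the circle. Select

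$$F=\{e\in E:\operatorname{dist}(e)\le\kappa\,u(e)\}.$$

**Lemma 1.** *The set $F$ is feasible for every placement.*

*Proof.* Suppose that the subgraph $H$ of $(V,F)$ induced by $V_j$ has no perfect matching. By Tutte's theorem (see [11]), there is a set $X\subseteq V_j$ such that $H-X$ has more than $|X|$ odd components. We shall find a set $B\subseteq E\setminus F$ that meets every perfect matching of $G[V_j]$ and satisfies $\sum_{e\in B}\operatorname{dist}(e)\le\kappa$. By (3) and the definition of $F$, this gives the contradiction

$$\kappa\le\kappa\,u(B)<\sum_{e\in B}\operatorname{dist}(e)\le\kappa.$$

If $X=\emptyset$, take an odd component $C$ of $H$, and let $B$ consist of the edges of $G$ between $C$ and $V_j\setminus C$. Every perfect matching meets $B$. The numbers $|C|$ and $|V_j\setminus C|$ are odd and sum to at most $2t$. Thus $|B|\le\kappa$, and each distance is at most $1$.

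If $X\ne\emptyset$, let $B$ consist of the edges of $G$ that join different components of $H-X$. A perfect matching has an edge leaving each odd component, and at most $|X|$ of these edges end in $X$. So it meets $B$.

To bound the distances in this case, choose a half circle uniformly at random. It separates two points with probability equal to their distance. Among the at most $2t-1$ nodes of $V_j\setminus X$, it separates at most $t(t-1)$ pairs. Taking expectations gives $\sum_{e\in B}\operatorname{dist}(e)\le t(t-1)\le\kappa$. □

*Proof of Theorem 1.* We place the nodes one at a time. When $v$ is to be placed, each earlier neighbor $w$ determines the arc of points within distance $\kappa u(vw)$ of $w$. The edge $vw$ is selected exactly if $v$ lands in this arc. A uniformly random point lies in at most $\kappa\sum_w u(vw)$ arcs in expectation, where $w$ runs over the earlier neighbors.

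The ends of the arcs divide the circle into open intervals, on each of which the number of arcs is constant. Put $v$ at the midpoint of an interval with the smallest number. Summing over $v$ gives $|F|\le\kappa u(E)\le\kappa\,\mathrm{OPT}$. A common denominator of $u$ and the positions at most doubles in each step, so the procedure is polynomial. By Lemma 1, its output is feasible.

For bipartite $G$, select $F=\{e:u(e)\ge1/\beta_t\}$, so that $|F|\le\beta_t u(E)$. Let $V_j$ have $s\le t$ nodes on each side, and suppose that $F$ does not match it. By the Frobenius–König theorem, there are subsets $A$ and $A'$ of the two sides with $|A|+|A'|=s+1$ and no edge of $F$ between them. Every perfect matching of $G[V_j]$ has an edge between $A$ and $A'$. There are at most $|A||A'|\le\beta_t$ such edges, each of value less than $1/\beta_t$. This contradicts (3). □

## 4 Hardness Results

We first show that both ratios in Theorem 1 are best possible.

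**Theorem 2.** *Fix $t\ge2$ and $\varepsilon>0$, and restrict the Matchable Subset Problem to sets of exactly $2t$ nodes.*

1. *On complete loopless graphs, it is NP-hard to approximate within $\max\{2,\kappa_t-2t+1\}-\varepsilon$.*
2. *Given the Unique Games Theorem, it is NP-hard to approximate within $\kappa_t-\varepsilon$ on complete loopless graphs, and within $\beta_t-\varepsilon$ on complete bipartite graphs.*

By the first part, the problem with unrestricted sets has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, even on complete loopless graphs.

### 4.1 Hard Hypergraphs

We need vertex cover instances in which every large set contains a constant share of the hyperedges. The *density* of a subset is its size divided by the size of the ground set.

**Definition 2.** *A pair $(a,c)$ is hard if for every $\eta\in(0,1)$ there are a constant $\delta\in(0,1]$ and a polynomial-time map from 3SAT formulas to $a$-uniform hypergraphs with the following properties.*

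- *If the formula is satisfiable, the hypergraph has a vertex cover of density at most $c+\eta$.*
- *Otherwise, there is a distribution on the hyperedges such that every node set of density at least $\eta$ contains a random hyperedge with probability at least $\delta$.*

**Lemma 2.** *The pair $(1,1)$ is hard, and so is $(a,1/(a-1))$ for every $a\ge3$.*

*Proof.* For $(1,1)$, take a single node that forms a hyperedge.

For $a\ge3$, we use the theorem of Dinur, Guruswami, Khot and Regev [6] in the bounded-degree form of [7, Theorem 5]. It yields $a$-uniform hypergraphs whose maximum degree $\Delta$ depends only on $a$ and $\eta$. For satisfiable formulas, some cover has density at most $(1+\eta/2)/(a-1)$. For unsatisfiable formulas, every cover has density at least $1-\eta/2$.

In the second case, let $U$ be the node set, and let $S\subseteq U$ have density at least $\eta$ and contain $h$ hyperedges. Adding one node from each of them to $U\setminus S$ gives a cover. Hence $h\ge\eta|U|/2$. There are at most $\Delta|U|$ hyperedges in all, so the uniform distribution works with $\delta=\eta/(2\Delta)$. (This counting step also appears in [12].) □

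The next lemma is a counting version of the hardness results in [8, 9]. Its proof is a standard long-code argument, which we include because we need the constant $\delta$. It rests on two known results.

**Unique games** ([10], in the strong form derived in [8]). For every $\zeta>0$, there are an integer $L$ and a polynomial-time reduction from 3SAT to the following instances. An instance is a bipartite multigraph with sides $A$ and $B$, where all nodes of $B$ have the same degree, together with a permutation $\pi_e$ of $[L]=\{1,\dots,L\}$ for each edge $e$. A labeling $\ell:A\cup B\to[L]$ satisfies $e=(v,w)\in A\times B$ if $\pi_e(\ell(w))=\ell(v)$. For satisfiable formulas, some labeling satisfies all edges at a $1-\zeta$ fraction of the nodes of $B$. For unsatisfiable formulas, no labeling satisfies more than a $\zeta$ fraction of the edges.

**Mossel's bound** ([13, Theorem 1.14 with Lemmas 2.9 and 6.2]). Let $\Omega$ be finite, and let $\mu$ be a distribution on $\Omega^a$ with uniform marginals. Assume that, for every split of the $a$ positions into two nonempty groups, the support of $\mu$ forms a connected bipartite graph on the partial tuples. Then for every $\theta>0$ there are $\gamma,\tau>0$ and an integer $d$ such that the following holds for all $L$. If $g:\Omega^L\to[0,1]$ has mean at least $\theta$ and $\operatorname{Inf}^{\le d}_l(g)\le\tau$ for all $l$, then

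$$\mathbb E\prod_{i=1}^a g(x^i)\ge\gamma,\tag{4}$$

where the tuples $(x^1_l,\dots,x^a_l)$, $l\in[L]$, are drawn independently from $\mu$.

Here $\operatorname{Inf}^{\le d}_l(g)=\sum_{T\ni l,\,|T|\le d}\|g_T\|_2^2$, where $g=\sum_T g_T$ is the Efron–Stein decomposition. These influences are convex in $g$. For $[0,1]$-valued $g$, each is at most $1$ and their sum is at most $d$.

**Lemma 3.** *Given the Unique Games Theorem, $(a,1/a)$ is hard for every $a\ge2$.*

*Proof.* Choose a finite set $\Omega$ and a subset $\Omega_1$ of density $p$ with $1/a<p<1/a+\eta/2$. Define $\xi\in(0,1)$ by $p=1/a+(1-1/a)\xi$.

To sample from $\mu$, mark one uniformly random position, and mark each other position independently with probability $\xi$. Fill the marked positions uniformly from $\Omega_1$ and the others uniformly from $\Omega\setminus\Omega_1$. The marginals are uniform, and the support consists of all tuples with an entry in $\Omega_1$. A partial tuple with all entries in $\Omega_1$ is adjacent to every partial tuple on the other side, so the connectivity condition holds.

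Take $\gamma,\tau,d$ for $\theta=\eta/2$. Put

$$\zeta=\min\left\{\frac\eta2,\frac{\eta\tau^2}{16d}\right\},\qquad K=\left\lceil\frac{8a^2}{\gamma\eta}\right\rceil,$$

and apply the unique games reduction with this $\zeta$.

The hypergraph has node set $B\times\Omega^L\times[K]$. Choose $v\in A$ with probability proportional to its degree, and then $a$ independent uniform edges $e_i=(v,w_i)$ at $v$. Choose $x^1,\dots,x^a$ as in (4), and independent uniform $k_1,\dots,k_a\in[K]$. Set

$$z_i=(w_i,\ x^i\circ\pi_{e_i},\ k_i),\qquad\text{where }(x\circ\pi)_l=x_{\pi(l)}.$$

The hyperedges, and their distribution, are given by $\{z_1,\dots,z_a\}$ conditioned on the $k_i$ being distinct.

Suppose that the formula is satisfiable, and let $\ell$ be the promised labeling. Take all nodes $(w,x,k)$ such that $w$ is on an unsatisfied edge or $x_{\ell(w)}\in\Omega_1$. This set has density at most $\zeta+p\le1/a+\eta$. If no $w_i$ is on an unsatisfied edge, then $(x^i\circ\pi_{e_i})_{\ell(w_i)}=x^i_{\ell(v)}$ for all $i$, and one of these entries lies in $\Omega_1$. So the set is a cover.

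Now suppose that the formula is unsatisfiable, and let $S$ have density at least $\eta$. For $w\in B$, let $g_w(x)$ be the fraction of $k$ with $(w,x,k)\in S$. For $v\in A$, let $g_v(x)$ be the average of $g_w(x\circ\pi_e)$ over the edges $e=(v,w)$. Since all nodes of $B$ have the same degree, the mean of $g_v$ is at least $\eta$ on average over $v$. It is therefore at least $\eta/2$ with probability at least $\eta/2$.

Call $v$ *influential* if $\operatorname{Inf}_l^{\le d}(g_v)>\tau$ for some $l$, and in that case label $v$ with $l$. By convexity, at least a $\tau/2$ fraction of the edges $e=(v,w)$ then satisfy $\operatorname{Inf}^{\le d}_{\pi_e^{-1}(l)}(g_w)\ge\tau/2$. Each $w$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $w$ with a uniformly random one of them, and choose all missing labels arbitrarily. The expected fraction of satisfied edges is at least

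$$\Pr[v\text{ is influential}]\cdot\frac{\tau^2}{4d}.$$

It is also at most $\zeta$, so $v$ is influential with probability at most $\eta/4$.

Hence (4) applies to $g_v$ with probability at least $\eta/4$. Before the conditioning, we thus have

$$\Pr[z_1,\dots,z_a\in S]=\mathbb E_v\,\mathbb E\prod_{i=1}^a g_v(x^i)\ge\frac{\gamma\eta}4.$$

Two of the $k_i$ coincide with probability at most $a^2/K\le\gamma\eta/8$. So we may take $\delta=\gamma\eta/8$. □

### 4.2 Multiplying Two Gaps

We combine two hard pairs by the double counting of Kővári, Sós and Turán [14]. The parameter of the second hypergraph is chosen after the constant $\delta$ of the first is known.

**Lemma 4.** *Let $(a,c)$ and $(a',c')$ be hard, and let $\eta\in(0,1)$. A 3SAT formula can be mapped in polynomial time to an $a$-uniform hypergraph $(U,\mathcal A)$ and an $a'$-uniform hypergraph $(W,\mathcal A')$ with the following properties.*

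- *If the formula is satisfiable, they have covers of densities at most $c+\eta$ and $c'+\eta$.*
- *Otherwise, every $Z\subseteq U\times W$ of density at least $\eta$ contains a rectangle $P\times Q$ with $P\in\mathcal A$ and $Q\in\mathcal A'$.*

*Proof.* Construct the first hypergraph with parameter $\eta/2$, and let $\delta$ be its constant. Construct the second from the same formula with parameter $\delta\eta/2$. The first claim is immediate.

For the second claim, put $Z_w=\{x\in U:(x,w)\in Z\}$. For at least an $\eta/2$ fraction of the $w\in W$, the set $Z_w$ has density at least $\eta/2$. Each such $Z_w$ contains a random $P\in\mathcal A$ with probability at least $\delta$. So for some fixed $P$, the set $\{w:P\subseteq Z_w\}$ has density at least $\delta\eta/2$. This set contains a hyperedge $Q\in\mathcal A'$. □

*Proof of Theorem 2.* Let $(a,c)$ and $(a',c')$ be hard pairs, where $a$ and $a'$ are odd and $a+a'=2t$. Apply Lemma 4, and take

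$$N=\left\lceil t\,(|U|^2+|W|^2)/\eta\right\rceil$$

disjoint copies of each of the two hypergraphs. Let $G$ be the complete loopless graph on all their nodes. The sets to be matched are all unions $P\cup Q$, where $P$ is a hyperedge in a copy of $(U,\mathcal A)$ and $Q$ is a hyperedge in a copy of $(W,\mathcal A')$. A *cross edge* joins a copy of $U$ to a copy of $W$. There are $M=N^2|U||W|$ cross edges.

If the formula is satisfiable, use the small covers in all copies. Select the cross edges with both ends in covers, and all edges inside each single copy. Every set $P\cup Q$ contains a selected cross edge. Removing its ends leaves an even number of nodes in $P$ and in $Q$, and these can be matched inside their copies. There are at most $N(|U|^2+|W|^2)\le\eta M$ inner edges. Therefore

$$\mathrm{OPT}\le\big((c+\eta)(c'+\eta)+\eta\big)M.\tag{5}$$

Suppose that the formula is unsatisfiable. Since $|P|$ is odd, every perfect matching of $P\cup Q$ uses an edge between $P$ and $Q$. A feasible set therefore meets every rectangle $P\times Q$. By Lemma 4, it omits less than an $\eta$ fraction of the edges between any copy of $U$ and any copy of $W$. Hence

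$$\mathrm{OPT}\ge(1-\eta)M.\tag{6}$$

As $\eta\to0$, the ratio of (6) to (5) tends to $1/(cc')$.

Choose $(a,a')=(t,t)$ for odd $t$ and $(a,a')=(t-1,t+1)$ for even $t$, so that $aa'=\kappa_t$. Lemma 2 gives the ratio $2$ for $t=2$, and the ratio $(a-1)(a'-1)=\kappa_t-2t+1\ge4$ for $t\ge3$. With Lemma 3 we obtain the ratio $aa'=\kappa_t$.

For bipartite graphs, choose $a=\lfloor(t+1)/2\rfloor$ and $a'=\lceil(t+1)/2\rceil$, so that $a+a'=t+1$ and $aa'=\beta_t$. The left side of $G$ consists of the copies of $U$ and $a'-1$ helper nodes. The right side consists of the copies of $W$ and $a-1$ helper nodes. Join the two sides completely, and add all helpers to every set $P\cup Q$. Each set now has $t$ nodes on either side.

There are only $a-1$ right helpers, so a perfect matching must again join $P$ to $Q$. Thus (6) holds. Conversely, any edge between $P$ and $Q$ extends to a perfect matching by edges between helpers and non-helpers. There are at most $tN(|U|+|W|)\le\eta M$ such edges, so (5) holds as well. Lemma 3, together with the hard pair $(1,1)$ when $t=2$, gives the ratio $\beta_t$. □

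### 4.3 Greyscale Images

On a display, all self-loops are available, and they guarantee the ratio $2$. No smaller constant can be guaranteed for all numbers of grey levels.

**Theorem 3.** *For every $\varepsilon>0$ there is an integer $\varrho$ such that integer DDA on images with entries in $\{0,\dots,\varrho\}$ is NP-hard to approximate within $2-\varepsilon$.*

We reduce from **Label Cover** [15, 16]. For every $\delta>0$, there are a constant $\Delta$, constant-size alphabets $\Sigma_A,\Sigma_B$, and a polynomial-time reduction from 3SAT to the following instances. An instance is a simple bipartite graph $(A\cup B,\mathcal E)$ with all degrees between $1$ and $\Delta$, together with maps $\pi_e:\Sigma_A\to\Sigma_B$. A labeling $\ell$ satisfies $e=(v,w)\in A\times B$ if $\pi_e(\ell(v))=\ell(w)$. For satisfiable formulas, some labeling satisfies all edges. For unsatisfiable formulas, none satisfies more than a $\delta$ fraction.

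Fix a prime $q\ge\max\{|\Sigma_B|,1/\delta\}$, and regard $\Sigma_B$ as a subset of $\mathbb F_q$. Put $Z=\mathbb F_q^7$, and define the symmetric coloring

$$\chi(x,y)=x_1y_1+\dots+x_6y_6+x_7+y_7\qquad(x,y\in Z).$$

For fixed $x$, each color occurs for exactly $q^6$ choices of $y$. We need the following form of Lindsey's lemma (cf. [17]).

**Lemma 5.** *For all $X,Y\subseteq Z$ and $c\in\mathbb F_q$, at most $|X||Y|/q+q^{11}$ pairs in $X\times Y$ have color $c$.*

*Proof.* With $\omega=e^{2\pi\sqrt{-1}/q}$, the number of these pairs is

$$\frac1q\sum_{\lambda\in\mathbb F_q}\omega^{-\lambda c}\sum_{x\in X,\,y\in Y}\omega^{\lambda\chi(x,y)}.$$

The term $\lambda=0$ contributes $|X||Y|/q$. For $\lambda\ne0$, consider the matrix $(\omega^{\lambda\chi(x,y)})_{x,y\in Z}$. Up to unitary diagonal factors, it is the tensor product of a Fourier matrix of order $q^6$ and the all-ones matrix of order $q$. Its spectral norm is thus $q^4$, and the inner sum has modulus at most $q^4|Z|=q^{11}$. □

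*Proof of Theorem 3.* The rows of the image are the pairs $i=(v,x)\in(A\cup B)\times Z$. For such a row, let $\Gamma(i)$ be the set of rows $(w,y)$ with $w$ adjacent to $v$. For a label $\sigma$ of $v$, define

$$N(i,\sigma)=\begin{cases}\{(w,y)\in\Gamma(i):\chi(x,y)=\pi_{(v,w)}(\sigma)\}&\text{if }v\in A,\\ \{(w,y)\in\Gamma(i):\chi(x,y)=\sigma\}&\text{if }v\in B.\end{cases}$$

This set has $\deg(v)\,q^6$ elements.

For every row $i$ and every $S\subseteq\Gamma(i)$, create a column $(i,S)$. Its entry is $\min_\sigma|N(i,\sigma)\cap S|$ in row $i$, is $1$ in the rows of $S$, and is $0$ elsewhere. All entries are at most $\varrho=\Delta q^6$, and there are only constantly many columns per row. Put $M=|\mathcal E|\,q^{13}$.

Suppose that a labeling $\ell$ satisfies all edges. Give one unit of time to every single row, and one to every pair $\{i,k\}$ with $i=(v,x)$ and $k\in N(i,\ell(v))$. This relation is symmetric, because all edges are satisfied. So it yields exactly $M$ pairs.

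In column $(i,S)$, the set $N(i,\ell(v))\cap S$ is at least as large as the entry of row $i$. We light row $i$ together with that many of its members, one at a time, and light the remaining rows of $S$ alone. The timing is therefore feasible. There are at most $2|\mathcal E|q^7\le\delta M$ rows, so its length is at most $(1+\delta)M$.

Now suppose that the formula is unsatisfiable, and let $u$ be any feasible timing. For each row $i$, put

$$S_i=\{k\in\Gamma(i):u(i,k)=0\}.$$

In column $(i,S_i)$, row $i$ cannot be lit together with another row $k$, because either $u(i,k)=0$ or row $k$ has entry $0$. So there is a label $\sigma_i$ with

$$u(i,i)\ge|N(i,\sigma_i)\cap S_i|.\tag{7}$$

Consider the $2M$ ordered pairs $(i,k)$ with $k\in N(i,\sigma_i)$. Call $\{i,k\}$ *mutual* if it occurs in both orders, and let $M'$ be the number of mutual pairs. By (7), at most $\sum_i u(i,i)$ of the ordered pairs have $u(i,k)=0$. All others have $u(i,k)\ge1$ by integrality, so there are at most $\sum_{i<k}u(i,k)+M'$ of them. The length of $u$ is therefore at least $2M-M'$.

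It remains to bound $M'$. For $e=(v,w)\in\mathcal E$ and $c\in\mathbb F_q$, put

$$X_c=\{x:\pi_e(\sigma_{(v,x)})=c\},\qquad Y_c=\{y:\sigma_{(w,y)}=c\}.$$

The mutual pairs belonging to $e$ are the pairs of color $c$ in $X_c\times Y_c$, taken over all $c$. By Lemma 5, their number is at most $q^{13}p_e+q^{12}$, where $p_e=\sum_c|X_c||Y_c|/q^{14}$.

Let each node $v$ independently choose a uniform $x\in Z$ and take the label $\sigma_{(v,x)}$. This labeling satisfies $e$ with probability $p_e$. Hence $\sum_e p_e\le\delta|\mathcal E|$, and $M'\le(\delta+1/q)M\le2\delta M$.

The optimal length is thus at most $(1+\delta)M$ in the first case and at least $(2-2\delta)M$ in the second. Choosing $\delta$ small completes the proof. □

Theorem 3 does not extend to black/white images unless $\mathrm P=\mathrm{NP}$. Suppose that there are $n$ nonzero rows, and let $\nu$ be the largest number of disjoint pairs of equal nonzero rows. Using these pairs, and self-loops for the rest, costs $n-\nu$. In any solution, a component of nonzero rows with $s$ nodes has at least $2s/3$ edges, unless it is a single edge between equal rows. So the optimum is at least $(2n-\nu)/3$, and we have a $3/2$-approximation.

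## 5 Small Bandwidth

Restricting doublelines to rows at distance at most $b$ gives the $b$-th power of a path, with a self-loop at every node. The black/white problem is polynomial for $b=1$ [2]. It becomes hard at the next value.

**Theorem 4.** *For every fixed $b\ge2$, the Matchable Subset Problem is NP-complete on $b$-th powers of paths with all self-loops.*

*Proof.* Membership in NP is clear. Let $b=2$ first. We reduce from Exact Cover [18]: given sets $S_1,\dots,S_N$, decide whether some of them partition the ground set.

The graph has *spine nodes* $s_1,\dots,s_{6N+1}$ and *extra nodes* $x_i,y_i$ for $i=1,\dots,N$. The path runs through the blocks

$$x_i,\ s_{6i-5},\ s_{6i-4},\ s_{6i-3},\ s_{6i-2},\ y_i,\ s_{6i-1},\ s_{6i}\qquad(i=1,\dots,N)$$

and ends with $s_{6N+1}$. It has $n=8N+1$ nodes. In its square, consecutive spine nodes are adjacent, and no two extra nodes are adjacent. The sets to be matched are:

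- $\{s_k,s_{k+1}\}$ for $k=1,\dots,6N$;
- $D_i=\{x_i,s_{6i-5},s_{6i-4},s_{6i-3},s_{6i-2},y_i\}$ for $i=1,\dots,N$;
- $C_z=\{s_1,\dots,s_{6N+1}\}\cup\{x_i:z\in S_i\}$ for every ground element $z$.

We claim that $n-1$ edges suffice if and only if there is an exact cover.

Let $I$ index an exact cover. Select the $6N$ spine edges $s_ks_{k+1}$. For $i\in I$, add $x_is_{6i-5}$ and $y_is_{6i-2}$. For $i\notin I$, add the loops at $x_i$ and $y_i$. These $n-1$ edges match the pairs and the sets $D_i$. In $C_z$, exactly one $x_i$ has $i\in I$. We match it to $s_{6i-5}$ and use loops for the other extra nodes. The two remaining parts of the spine have even sizes and are matched along it.

Conversely, let $F$ be feasible with $|F|\le n-1$. Then some component $T$ of $(V,F)$ is a tree without loops, and $T$ perfectly matches its intersection with each given set. Every node lies in a given set, so $T$ contains an edge and hence a spine node. The sets $\{s_k,s_{k+1}\}$ now force all spine nodes and spine edges into $T$. Since $T$ is a tree, its other nodes are leaves attached to the spine.

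Put $I=\{i:x_i\in T\}$. For $i\in I$, the only possible partners of $x_i$ in $D_i$ are $s_{6i-5}$ and $s_{6i-4}$. The second choice would leave $s_{6i-5}$ without a partner. So $x_i$ is attached to $s_{6i-5}$.

Finally, consider $C_z\cap T$. Each leaf $x_i$ with $i\in I$ and $z\in S_i$ must be matched to $s_{6i-5}$, and the rest of the spine must be matched along spine edges. There is at least one such leaf, because the spine has odd size. There is at most one, because two successive such leaves $x_i,x_{i'}$ would enclose a part of the spine of odd size $6(i'-i)-1$. Thus $I$ indexes an exact cover.

For $b>2$, insert nodes that belong to no set, so that the distances between consecutive original nodes alternate between $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$. Two original nodes are then adjacent in the $b$-th power exactly if they were adjacent in the square. □

For fixed $b$, this black/white problem still has an approximation scheme. Discard the dark rows, cut the remaining $n$ rows into blocks of $K$ consecutive rows, and solve each block optimally. At most $b$ components of an optimal solution cross any boundary between blocks. Replacing such a component by self-loops costs at most one additional edge. So the loss is at most $bn/K\le(2b/K)\,\mathrm{OPT}$.

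One case is not settled by our results. For black/white images on the complete graph with all self-loops, we do not improve the lower bound $261/260$ of [1], and the threshold lies between that value and $3/2$. It would also be useful to know the threshold of integer DDA for a specific number of grey levels, such as $\varrho=255$.
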